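# The Span of Deterministic Output-Sensitive Convex Hull in the Binary-Forking Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Browne, Chowdhury, Tsai and Zhu compute the convex hull of $n$ presorted points with $O(n)$ work and $O(\log n)$ span in the binary-forking model. They ask for an algorithm whose work is also optimal in the number $h$ of hull vertices. We determine what this costs in span on unsorted points, for deterministic algorithms that use constant-degree sign tests on a constant number of points. If such an algorithm performs $O(n\log h)$ work under every schedule, its worst-case span on inputs with at most $h$ hull vertices is

$$\Omega\left(\log n\cdot\min\left\{h,\ \log^* n+\frac{\log\log h}{\log\log\log h}\right\}\right).$$

This holds even with test-and-set and compare-and-swap, and regardless of cache complexity. We match the bound for every $h$, using test-and-set and precomputed AKS sorting networks. With neither, we match it for $h\le 2^{\sqrt{\log n}}$ and obtain $O(\log n\log\log n)$ span for all $h$.

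## 1 Introduction

A planar convex hull with $h$ vertices can be found among $n$ points in $O(n\log h)$ serial time, and this is optimal [9, 16]. We ask how parallel an algorithm with this much work can be.

Browne et al. [8] give two deterministic cache-oblivious hull algorithms in the binary-forking model. One takes $O(n)$ work and $O(\log n)$ span on presorted points. The other takes $O(n\log n)$ work and $O(\log n\log\log n)$ span on unsorted points. They leave open both reducing the latter span and making the work output-sensitive. We show that no deterministic sign-test algorithm has both $O(\log n)$ span and $O(n\log h)$ work, and we find the best span that is compatible with this work.

We use the **binary-forking model** of Blelloch et al. [6]. A computation begins with one thread. A *step* of a thread is a local operation, a read, a write, a test-and-set, a fork of one child, or the end of that thread. A scheduler interleaves the steps arbitrarily. The execution is *complete* when all threads have ended or some thread halts the whole computation.

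The steps form a binary tree. The *work* is the size of this tree and the *span* is its depth, both in the worst case over schedules. The *depth of a thread* is the number of steps so far on its path from the root. The **binary fork-join model** has joins in place of test-and-set. Joins can be simulated by test-and-set with constant overhead [6], so our lower bounds apply to both models.

The input is in general position: the $x$-coordinates are distinct and no three points are collinear. Memory holds indices of points, and coordinates are accessed only through **tests**. A test is a step that returns the sign of a polynomial of degree at most $d$ in the coordinates of at most $c$ points. The thread chooses the points and the polynomial. Our lower bounds hold for all constants $c,d\ge1$, and our algorithms need only $c=4$ and $d=2$.

We write $\log x$ for $\max\{1,\log_2x\}$, assume that $n$ is large and $3\le h\le n$, and set

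$$\Phi(n,h)=\min\left\{h,\ \log^*n+\frac{\log\log h}{\log\log\log h}\right\}.$$

The closest earlier algorithms are those of Gupta and Sen [14]. On the CRCW PRAM, they achieve $O(n\log h)$ work deterministically in $O(\log n\log h)$ time, and in $O(\log n\log\log n)$ time for larger $h$. They also give randomized algorithms. Simulating a PRAM step by step with binary forks multiplies these times by $\log n$.

To our knowledge, the only earlier span lower bound for this problem is the trivial $\Omega(\log n)$. Goodrich, Jacob and Sitchinava [13] prove an $\Omega(\log n\log\log n)$ bound for implementing butterfly networks, but that bound fails once atomic operations are allowed. Afshani, Brodal and Sitchinava [2] identify a different cost of output sensitivity: deterministic algorithms cannot be optimal in both time and I/Os.

**Our Contributions.** All of the following concern deterministic algorithms that access the points through tests.

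- Every algorithm with $O(n\log h)$ work has worst-case span $\Omega(\Phi(n,h)\log n)$ on inputs with at most $h$ hull vertices (Corollary 2.7). This holds even with compare-and-swap, and even if the vertices may be reported in any order. In particular, for $h\le\log^*n$ such an algorithm cannot beat the $O(h\log n)$ span of gift wrapping.

- With test-and-set and precomputed AKS networks, $O(n\log h)$ work and $O(\Phi(n,h)\log n)$ span are achievable for all $h$ (Theorem 3.4). The same tools give $O(n\log n)$ work and $O(\log n)$ span, so the factor $\Phi$ is exactly the price of output sensitivity.

- If the bound $h$ is promised in advance, the optimal span for $O(n\log h)$ work in the same setting is $\Theta(\log n\cdot\min\{h,\,1+\log^*n-\log^*h\})$ (Corollary 3.5).

- In the binary fork-join model, with no precomputation, $O(n\log h)$ work is achievable with optimal span for $h\le2^{\sqrt{\log n}}$, and with $O(\log n\log\log n)$ span for all $h$ (Theorem 3.6).

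The lower bounds apply to cache-oblivious algorithms in particular. We claim no cache bounds for our algorithms.

## 2 A Span Lower Bound for Output-Sensitive Hulls

The idea is that a few unexamined points can hide all the others. While the threads that handle these points are delayed, the hull may still be small, so the other threads cannot afford much work. We show that an adversary can keep a few points unexamined for $\Omega(\log n)$ levels of the computation while delaying very few threads. It can then start again.

The proof borrows three techniques. Answering tests by moving items down a tree goes back to Borodin et al. [7], and is used for geometric tests by Afshani, Barbay and Chan [1]; see also [2]. Ordering the steps of a round so that information spreads slowly follows Jayanti [15]. Erasing steps that nobody else has observed is familiar from lower bounds for mutual exclusion [4].

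In this section, cells and local states may be unbounded and the program may depend on $n$. We also allow compare-and-swap (CAS), which returns the content of a cell and overwrites it if it equals an expected value. Test-and-set is a special case. The output is the unordered set of hull vertices.

### 2.1 A Tree of Triangles

Let

$$T=\{(x,y):x,y\ge0,\ x+y\le1\},\qquad Z=\{(x,y):x,y\ge0,\ x+y\ge1\}.$$

Points in $Z$ cannot hide the corner of $T$ at the origin.

**Lemma 2.1.** *Let $b=d(d+1)+1$. There are invertible affine maps $\varphi_1,\dots,\varphi_b$ such that $T_j=\varphi_j(T)$ and $Z_j=\varphi_j(Z)$ satisfy the following.*

*(a) $T_j\subset\operatorname{int}T$ and $Z\subseteq Z_j$.*

*(b) $T_{j'}\subset\operatorname{int}Z_j$ whenever $j'\ne j$.*

*(c) Every polynomial of degree at most $d$ in the coordinates of $c$ points has constant sign on some product $T_{j_1}\times\dots\times T_{j_c}$.*

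*Proof.* The curve $y=(1-x)^{d+1}$, $0<x<1$, is strictly convex and decreasing, and lies in $\operatorname{int}T$. Choose distinct points $\zeta_1,\dots,\zeta_b$ on it and a short arc around each. Let $T_j$ be the triangle bounded by the chord of arc $j$ and the tangents at its ends. Let $\varphi_j$ send $(0,1)$ and $(1,0)$ to the ends of the arc, and the origin to the intersection of the tangents. Then $Z_j$ is the set of points on or above all three lines.

These lines have negative slopes, and $(0,1)$ and $(1,0)$ lie above them by convexity. Hence $Z\subseteq Z_j$. As the arcs shrink, $T_j$ shrinks to $\zeta_j$ and its three lines converge to the tangent at $\zeta_j$. Every other $\zeta_{j'}$ is strictly above that tangent. So (a) and (b) hold for short enough arcs.

For (c), write a nonzero bivariate polynomial of degree at most $d$ in the basis $(1-x)^iy^k$. On the curve, the basis elements become distinct powers of $1-x$ with exponents at most $d(d+1)$. The polynomial therefore cannot vanish at all $b$ points. Applying this to one argument at a time shows that no nonzero polynomial $g$ as in (c) vanishes on the whole grid $\{\zeta_1,\dots,\zeta_b\}^c$.

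The maximum of $|g|$ on the grid is thus a norm on a finite-dimensional space. Its unit sphere is compact, so the polynomials of norm 1 have a common Lipschitz constant on $T^c$. For short enough arcs, each of them keeps its sign on the product of triangles around a grid point where $|g|=1$. The zero polynomial has constant sign everywhere. ∎

Consider the infinite $b$-ary tree. For the node $u=j_1\cdots j_t$ at *level* $t$, put $\varphi_u=\varphi_{j_1}\circ\dots\circ\varphi_{j_t}$, $T_u=\varphi_u(T)$ and $Z_u=\varphi_u(Z)$. Lemma 2.1 gives

$$T_u\subset\operatorname{int}T_v\ \text{ and }\ Z_v\subseteq Z_u\qquad\text{if $u$ is a proper descendant of $v$,}\tag{1}$$

$$T_{u'}\subset\operatorname{int}Z_u\qquad\text{if $u'\neq u$ are on the same level.}\tag{2}$$

For (2), apply (b) at the lowest common ancestor and then use (1).

We also use the following fact. If a compact set lies in the interior of a convex polygon with at most $k$ vertices, then it lies in the hull of $k$ interior points of the polygon. It suffices to take points near the vertices, which can be done while preserving general position. We say that these points *enclose* the set.

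### 2.2 Adversary Invariants

The adversary builds the input and the schedule together. Each point is either *fixed* at a location or *floating* at a node of the tree. Initially all points float at the root. A *push* moves a floating point to a child of its node.

An input is *consistent* if it is in general position, agrees with the fixed locations, and places each point floating at $u$ in $T_u$. Points are always fixed in general position, so consistent inputs exist.

To answer a test, the adversary substitutes the fixed points into the polynomial. It composes the argument of each distinct floating point with the map $\varphi_u$ of that point's node, which does not raise the degree. By Lemma 2.1(c), it can push each of these points once so that the sign becomes constant, and it returns that sign. Thus a test costs at most $c$ pushes, and the execution so far is valid on every consistent input.

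The adversary works in *phases*. It keeps a set $\mathcal A$ of *open* nodes and two numbers $f$ and $D$. A point floating exactly at an open node is *fresh*. The following hold between phases.

**Invariant 1.** The open nodes lie on a common level $t$, and $1\le|\mathcal A|\le n^{0.1}$. Every floating point is at or below an open node.

**Invariant 2.** Every fixed point lies in $Z_u$ for every open $u$. The hull of the fixed points has at most $f$ vertices.

**Invariant 3.** Every open node has at least $n^{0.8}$ fresh points.

**Invariant 4.** Every live thread has depth $D$.

Initially only the root is open and $f=D=0$. We write $H=f+3|\mathcal A|$.

**Lemma 2.2.** *Suppose that Invariants 1 and 2 hold and every open node has at least four fresh points. Then some consistent input has at most $H$ hull vertices, and the execution is not complete.*

*Proof.* For each open $u$, place three of its fresh points in $\operatorname{int}T_u$ so that they enclose the triangles of the children of $u$. Place every other floating point at or below $u$ consistently in one of those child triangles. The resulting input has at most $H$ hull vertices.

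Take an open node $u$ and a fourth fresh point $p$ at $u$. It is not a hull vertex of this input. By Invariant 2 and (2), all other points lie in $Z_u\cup\operatorname{int}T_u$. The affine function $(x+y)\circ\varphi_u^{-1}$ is positive on that set and zero at the corner $\varphi_u(0,0)$. Moving $p$ within $T_u$ close enough to this corner makes it the unique minimizer, and hence a hull vertex. Two consistent inputs therefore require different outputs. ∎

### 2.3 Maintaining the Invariants

Let $L=\lfloor(\log n)/40\rfloor$, so that $12^L\le n^{0.1}$. Each phase increases $D$ by $L$. Its first half advances nearly all threads while leaving some points untested.

**Lemma 2.3.** *Suppose that the four invariants hold. Suppose also that the algorithm performs at most $nw$ work on inputs with at most $H$ hull vertices, where $1\le w\le\log^2n$. Then the adversary can reserve $\lceil n^{0.1}\rceil$ fresh points at each open node and extend the execution so that:*

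*(a) no reserved point is pushed, and there are at most $2cnw$ pushes in all;*

*(b) no live thread has depth above $D+L$, and at most $n^{0.6}/(c2^L)$ have depth below $D+L$.*

*Proof.* **A rehearsal.** The adversary first simulates $L$ rounds privately, answering tests as above. In a round, every thread that is live at its start takes one step. Call a CAS *effective* if it would change the memory as it stands at the start of the round. The steps of a round are ordered as follows:

1. all steps other than writes and effective CAS steps;
2. the effective CAS steps;
3. the writes.

The rehearsal stops early if a thread halts the whole computation. By Lemma 2.2, the execution before the rehearsal has at most $nw$ steps. So at most $2nw$ threads are live, and the rehearsal has at most $2nw2^L$ steps.

**Histories.** A step *modifies* a cell if it is a write to that cell or a CAS that changes it. A rehearsed step has up to two *parents* in the rehearsal. One is the preceding step on its path in the computation tree. The other, for a read or a CAS, is the last earlier step that modified the same cell. The *history* of a step consists of the step itself and the histories of its parents.

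Among the effective CAS steps on one cell in one round, the first succeeds. The others fail, because they expect the old value. These failures are the only steps with a parent in the same round, and that parent has all its own parents in earlier rounds. So the largest size $a_j$ of a history in the first $j$ rounds satisfies $a_j\le2+3a_{j-1}$, with $a_0=0$. Every history therefore has fewer than $3^L$ steps.

**Reserving points.** A point *taints* a step if some test in the history of that step involves the point. There are at most $2cnw6^L$ pairs of a point and a step that it taints. Hence at most $n^{0.8}/4$ points taint more than

$$\tau=8cwn^{0.2}6^L$$

steps. If the rehearsal ended with a halting step, at most $c3^L$ points taint that step.

By Invariant 3, we can reserve $\lceil n^{0.1}\rceil$ points that were fresh at each open node before the rehearsal, avoiding both kinds of points. At most $2n^{0.2}$ points are reserved. Call a step *bad* if a reserved point taints it. The number of bad steps is at most $\Delta=2n^{0.2}\tau$, and

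$$c2^L\Delta=16c^2wn^{0.4}12^L\le n^{0.6}.\tag{3}$$

**The real execution.** The adversary returns the reserved points to their open nodes and keeps all other pushes from the rehearsal. It then schedules exactly the steps that are not bad, in their rehearsed order.

We show by induction that each of these steps is available and behaves as rehearsed. Its parents are not bad, so its thread exists and is in the same state. If the step is a test, it involves no reserved point, so its rehearsed answer is still forced. Suppose it is a read or a CAS. The last rehearsed modification of its cell, if there was one, has been retained. By induction, no retained step has modified the cell since then, or since the start of the rehearsal if there was none. The step therefore sees the same value.

The reserved points are still fresh, so Lemma 2.2 applies and the execution is not complete. A halting step would have been retained, so there was none, and the rehearsal ran for all $L$ rounds. Lemma 2.2 also shows that the real execution has at most $nw$ steps. The rehearsal therefore had at most $nw+\Delta\le2nw$ steps, which proves (a).

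If a live thread now has depth below $D+L$, then its next step occurred in the rehearsal and was bad. There are at most $\Delta$ such threads, so (3) gives (b). ∎

The second half of the phase has an integer parameter $s\ge1$. The adversary pushes every unreserved floating point of level less than $t+s$ down to level $t+s$, along arbitrary paths. Let $\mathcal B$ be the set of the $b^s|\mathcal A|$ descendants of open nodes on that level.

By Lemma 2.3(a), at most $2cnw/s$ points were pushed more than $s$ times in the first half. So if the phase began with at least $m$ fresh points, the number of points now exactly at nodes of $\mathcal B$ is at least

$$m-2n^{0.2}-\frac{2cnw}{s}.\tag{4}$$

**Lemma 2.4.** *Let $\mathcal A'\subseteq\mathcal B$ consist of between $1$ and $n^{0.1}$ nodes, each holding at least $2n^{0.8}$ points. In either case below, the adversary can restore the invariants with open set $\mathcal A'$ and depth $D+L$, while pushing at most $n^{0.6}$ of these points. The new value $H'$ of $H$ satisfies:*

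*(a) $H'=H+6$, if $|\mathcal A|=|\mathcal A'|=1$;*

*(b) $H'\le b^sH$, if $3b^s\le n^{0.1}$.*

*Proof.* In case (a), let $\mathcal A=\{v\}$ and $\mathcal A'=\{u\}$. By (1) and (2), the triangles of all other nodes of $\mathcal B$ lie in the interior of $T_v\cap Z_u$. This polygon is an intersection of six halfplanes. Fix six reserved points inside it that enclose those triangles, and add 6 to $f$.

In case (b), consider each $u'\in\mathcal B\setminus\mathcal A'$. Take three reserved points from its open ancestor, and fix them in $T_{u'}$ so that they enclose the triangles of the children of $u'$. There are enough reserved points because $3b^s\le n^{0.1}$. Add 3 to $f$ for each such $u'$. Then $H'=f+3|\mathcal B|\le b^sH$, where $f$ is the old value.

In both cases, push the unused reserved points down to level $t+s$. Then, for each $u'\in\mathcal B\setminus\mathcal A'$, fix every floating point at or below $u'$ at a consistent location in a child triangle of $u'$. These points are enclosed, so they add no hull vertices. By (1) and (2), every fixed point lies in $Z_u$ for every $u\in\mathcal A'$. This establishes Invariants 1 and 2.

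Finally, run the lagging threads and their descendants until each ends or reaches depth $D+L$. Each lagging thread gives rise to at most $2^L$ steps. By Lemma 2.3(b), this causes at most $n^{0.6}$ pushes, so Invariant 3 holds throughout. By Lemma 2.2, the execution cannot become complete along the way. At the end, Invariant 4 holds. ∎

After $i$ phases, Lemma 2.2 provides an input with at most $H$ hull vertices and a schedule with span at least $iL$.

The span is also $\Omega(\log n)$ on some input with three hull vertices. Indeed, during the first $\lfloor(n-4)/c\rfloor$ steps of any schedule, four points stay fresh at the root, so Lemma 2.2 applies with $H=3$. A binary tree with that many steps has depth $\Omega(\log n)$. We may therefore ignore additive constants in the number of phases.

### 2.4 Span Analysis

The first strategy keeps a single open node, so the hull grows slowly.

**Theorem 2.5.** *Let $1\le w\le\log^2n$. If a deterministic algorithm performs at most $nw$ work on all inputs with at most $h$ hull vertices, then its worst-case span on those inputs is*

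$$\Omega\big(\log n\cdot\min\{h,\ 1+\log^*n-\log^*w\}\big).$$

*Proof.* Set

$$m_0=n,\qquad s_i=\lceil8cwn/m_i\rceil,\qquad m_{i+1}=\frac{m_i}{4b^{s_i}}.$$

After $i$ phases we will have one open node with at least $m_i$ fresh points, and $H=6i+3$.

Suppose that $6i+9\le h$ and $m_{i+1}\ge n^{0.8}$, and run the next phase with $s=s_i$. By (4), at least $m_i/2$ points are at nodes of $\mathcal B$, so one of these nodes holds at least $2m_{i+1}$. Apply Lemma 2.4(a) to that node. It keeps at least $m_{i+1}$ fresh points.

It remains to see how long $m_i\ge n^{0.8}$ holds. Choose a constant $K\ge16c\log b$ such that $4by\le2^{y/2}$ for all $y\ge K$, and put $y_i=Kwn/m_i$. Then

$$y_{i+1}=4y_ib^{s_i}\le4by_i\,b^{8cy_i/K}\le2^{y_i}.$$

Since $y_0=Kw$, we have $y_i\le n^{0.2}$, and hence $m_i\ge n^{0.8}$, for all $i\le\log^*n-\log^*w-O(1)$. The adversary thus completes $\min\{h/6,\ \log^*n-\log^*w\}-O(1)$ phases. ∎

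This proof also applies to algorithms that need only be correct on inputs with at most $h$ hull vertices. The second input in Lemma 2.2 has at most $H+1$ hull vertices, so it suffices to stop one phase earlier. For the $\Omega(\log n)$ bound, let the fourth fresh point exchange places with a vertex of the enclosing triangle.

The second strategy keeps half of all the points fresh, and lets the hull grow quickly.

**Theorem 2.6.** *Let $C\ge1$ be a constant. Suppose that, for every $k\le h$, a deterministic algorithm performs at most $Cn\log k$ work on inputs with $k$ hull vertices. Then its worst-case span on inputs with at most $h$ hull vertices is*

$$\Omega\left(\log n\cdot\frac{\log\log h}{\log\log\log h}\right).$$

*Proof.* Let $h'=\min\{h,n^{0.1}\}$ and $K=\lceil8cC\log(3b)\rceil$. Let $R$ be the largest positive integer with

$$3b^{(KR+1)^R}\le h'.$$

If there is none, then $h=O(1)$ and the $\Omega(\log n)$ bound suffices. Otherwise $R\le\log\log n$. Since $\log\log h'\ge\log\log h-4$, maximality gives $R=\Omega(\log\log h/\log\log\log h)$.

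We run $R$ phases. After $i$ of them, the open nodes will be on level $t_i=(KR+1)^i-1$, we will have $H\le3b^{t_i}\le h'$, and at least $n-in/(2R)$ points will be fresh.

For the next phase take

$$w=C\log(3b^{t_i}),\qquad s=KR(t_i+1)=t_{i+1}-t_i.$$

Then $w\le\log^2n$. Also $w\le C(t_i+1)\log(3b)$, so $2cnw/s\le n/(4R)$.

Let $\mathcal A'$ consist of all nodes of $\mathcal B$ that hold at least $2n^{0.8}$ points. Since $|\mathcal B|\le b^{t_{i+1}}\le n^{0.1}$, the other nodes of $\mathcal B$ hold at most $2n^{0.9}$ points in total. By (4), $\mathcal A'$ is nonempty. As $3b^s\le n^{0.1}$, Lemma 2.4(b) applies and gives $H'\le3b^{t_{i+1}}$. The number of fresh points falls by at most

$$\frac n{4R}+2n^{0.2}+2n^{0.9}+n^{0.6}\le\frac n{2R}.$$

This completes the induction, and the span is at least $RL$. ∎

**Corollary 2.7.** *Every deterministic algorithm that accesses the points through tests and performs $O(n\log h)$ work has worst-case span $\Omega(\Phi(n,h)\log n)$ on inputs with at most $h$ hull vertices.*

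*Proof.* Apply Theorem 2.5 with the hull bound $\min\{h,\log^*n\}$ and $w=O(\log\log^*n)$. This gives span $\Omega(\log n\cdot\min\{h,\log^*n\})$. Combine it with Theorem 2.6, using

$$\Phi(n,h)\le\min\{h,\log^*n\}+\frac{\log\log h}{\log\log\log h}.\qquad∎$$

## 3 A Work- and Span-Optimal Output-Sensitive Algorithm

We compute the upper hull, the lower hull being symmetric. The usual way to handle an unknown $h$ is to square a guess repeatedly [9]. This takes $\log\log h$ rounds, which is too many to match Corollary 2.7.

Our algorithm adds a *probe* to each round. The probe treats a small fraction of the points at a much finer resolution. Either it finds many hull vertices, which justifies a much larger guess, or it discards half of that fraction. Once few points remain, more work can be spent on each. This gives the $\log^*n$ term, as in Cole's selection algorithm [10].

### 3.1 Subroutines

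The upper hull of $N$ presorted points takes $O(N)$ work and $O(\log N)$ span without atomic operations [8]. The $O(N\log N)$-work algorithm of Atallah and Goodrich [5], which has the same span, would also suffice. We need three sorting bounds, which follow directly from known constructions.

**Lemma 3.1.** *One can sort $N$ keys deterministically:*

*(a) in $O(N\log N)$ work and $O(\log N)$ span, using test-and-set and a precomputed AKS network;*

*(b) in $O(N\log N)$ work and $O(\log N\log\log N)$ span in the binary fork-join model;*

*(c) for any $z\ge2$, in $O(Nz\log N)$ work and $O(\log N\cdot\log(2+\log N/\log z))$ span in the binary fork-join model.*

*Proof.* (a) The AKS network [3] has depth $O(\log N)$. We take the wirings for the powers of two up to $2n$ as a read-only table, and evaluate them as in [6, 13]. Each comparator has a flag. A thread carries a key to its next comparator, stores it there, and applies test-and-set to the flag. The first thread to arrive ends. The second compares the two keys and forks to carry them onward. A binary tree of flags over the outputs detects completion.

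(b) This is Theorem 1.1 of Cole and Ramachandran [11].

(c) Their procedure [11, Section 2] merges at most $\rho$ sorted lists of total length at most $3\rho^6$. It uses linear work and $O(\log\rho)$ span, followed by two successive batches of disjoint recursive calls with parameter $\sqrt\rho$. Sorting is the case $\rho=N$.

Stop the recursion when $\rho^6=O(z)$, and rank the keys of each call by comparing all pairs. This happens at a depth $j=O(\log(2+\log N/\log z))$ with $2^j=O(\log N)$. Each recursion level contributes $O(\log N)$ span, and the total work is $O(2^jNz)$. ∎

The next lemma arranges the merging and thinning of Munro and Paterson [17] to have logarithmic span.

**Lemma 3.2.** *Given $N$ keys and $k\ge2$, one can find a sorted list of at most $4k$ of them such that every open interval avoiding the list contains at most $N/k$ keys. The cost is $O(N)$ work and $O(\log N)$ span, plus one parallel batch of sorts on blocks of size $k^{O(1)}$ and total size at most $2N$.*

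*Proof.* Pad the array to length $2^E\le2N$ with copies of one key. Give each key weight 1, and let $e_0=8\lceil\log k\rceil+32$.

To *thin* a sorted list of equally weighted keys by a factor $j$, keep every $j$th key and multiply the weight by $j$. This changes the total weight in any interval by less than the new weight of one key.

A *sketch* of $2^e$ keys is a sorted list of $2^{\lceil e/4\rceil}$ keys, each of weight $2^{\lfloor3e/4\rfloor}$. If $e\le e_0$, obtain it by sorting and thinning. Otherwise, cut the keys into blocks of size $2^{\lfloor3e/4\rfloor}$ and sketch these recursively in parallel. The sketches have $O(2^{7e/16})$ keys in total. Sort them by comparing all pairs, and thin the result. This takes $O(2^{7e/8})$ work and $O(e)$ span. Over the whole recursion, these costs sum to $O(N)$ work and $O(\log N)$ span.

If $E\le e_0$, simply sort all the keys. Otherwise, compute their sketch. The exponents on the recursion levels are distinct and at least $3e_0/4$. So the error in the weight of any interval is at most

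$$2N\sum_{e\ge3e_0/4}2^{-e/4}<\frac N{4k}.$$

Let the resulting sorted list have length $\ell$, and output every $\lceil\ell/(4k)\rceil$th key. An interval avoiding the output has weight at most $N/(2k)$ in the list, so it contains at most $N/k$ input keys. ∎

The algorithm maintains a set of *known* upper hull vertices. Between two consecutive known vertices lies a *pocket*. This is an array of *candidate* points strictly above the segment joining the two vertices, and it includes every upper hull vertex between them. Only nonempty pockets are stored.

The next lemma is a parallel version of the slope-based pruning of Farach-Colton, Li and Tsai [12, Section 2].

**Lemma 3.3.** *For a pocket $P$ and an integer $s\ge1$, a procedure $\mathrm{Split}(P,s)$ finds at least one new hull vertex and replaces $P$ by disjoint pockets contained in $P$, each of size at most $|P|/2^s$. The cost is $O(s|P|)$ work and $O(\log|P|)$ span, plus at most two batches of sorts on blocks of size $2^{O(s)}$ and total size $O(|P|)$.*

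*Proof.* Let $k=2^s$, and let $\alpha$ and $\beta$ be the known vertices to the left and right of $P$. If $|P|\le4k$, sort $P$ and find all its hull vertices with the presorted algorithm.

Otherwise, divide $P$ into at most $|P|/(2k)$ groups of between $2k$ and $4k$ points. Sort each group and compute its upper hull. For a vertex $p$ of a group hull, let $I(p)$ be the interval of slopes $\sigma$ for which $p$ maximizes $y-\sigma x$ in its group.

Apply Lemma 3.2, with parameter $2k$, to the slopes of all group hull edges. Add the slope of $\alpha\beta$ to the result and remove duplicates. This gives slopes $\sigma_1>\dots>\sigma_K$ with $K=O(k)$. Put $\sigma_0=+\infty$ and $\sigma_{K+1}=-\infty$.

Let $q_j$ be the leftmost maximizer of $y-\sigma_jx$ in $P\cup\{\alpha,\beta\}$, with $q_0=\alpha$ and $q_{K+1}=\beta$. These points are found by one binary search for each pair of a slope and a group, followed by a maximum for each slope. There are $O(|P|)$ such pairs. Every $q_j$ is a hull vertex, and the one for the slope of $\alpha\beta$ is new.

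The new pocket $P_j$ consists of the group hull vertices $p$ that satisfy three conditions:

- $x(q_j)<x(p)<x(q_{j+1})$;
- $p$ is above the segment $q_jq_{j+1}$;
- $I(p)$ meets the open interval $(\sigma_{j+1},\sigma_j)$.

We check that no hull vertex is lost. Let $p\in P$ be a hull vertex different from all the $q_j$. The slopes for which $p$ is the unique maximizer in $P\cup\{\alpha,\beta\}$ form a nonempty open subinterval of $I(p)$. It contains no $\sigma_j$, so it lies in some $(\sigma_{j+1},\sigma_j)$. Maximizers move right as the slope decreases, so $p$ lies between $q_j$ and $q_{j+1}$. Being a hull vertex, it is above their segment. Thus $p\in P_j$.

Next we bound $|P_j|$. In one group, the vertices whose intervals meet $(\sigma_{j+1},\sigma_j)$ are consecutive, and the edges between them have slopes in that interval. There are at most $|P|/(2k)$ such edges over all groups. Adding one vertex per group gives $|P_j|\le|P|/k$.

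Each point finds its index $j$ by binary search. After compaction, the points of $P_j$ are contiguous within each group. Prefix sums over the $O(|P|)$ counts, one for each index and group, give their destinations. ∎

---

**Algorithm 1: Output-sensitive upper hull**

1. Find the leftmost and rightmost points. The points above their segment form the first pocket.
2. For $i=1,2,\dots$, while candidates remain:
   - Let $m_i$ be the number of candidates and $v_i$ the number of known vertices. Set
   $$\ell_i=\log v_i,\qquad r_i=n/m_i,\qquad s_i=\lceil4\ell_i\sqrt{r_i}\rceil,\qquad\lambda_i=\lceil\sqrt i\rceil.$$
   - **Sweep.** Run $\mathrm{Split}(P,s_i)$ on all pockets in parallel.
   - **Probe.** Take the shortest prefix of the new list of pockets that holds at least $m_i/\lambda_i$ candidates, or the whole list if there is no such prefix. Run $\mathrm{Split}(P,\lambda_is_i)$ on these pockets in parallel.
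3. Sort the known vertices by $x$-coordinate.

---

### 3.2 Work and Span Analysis

**Theorem 3.4.** *Using test-and-set and precomputed AKS networks, Algorithm 1 performs $O(n\log h)$ work and has $O(\Phi(n,h)\log n)$ span. It need not be given $h$.*

*Proof.* Use Lemma 3.1(a) for all sorts. Use prefix sums to list the pockets, choose the prefix, and append the new vertices to an array. Each round then has $O(\log n)$ span, and steps 1 and 3 are within the claimed bounds.

Every round finds a new vertex, so there are at most $h$ rounds and $v_i\ge i$. Both $\ell_i$ and $r_i$ are nondecreasing, and $1\le\ell_i\le\log h$.

**Cost of a round.** Let $Y$ be the set of probed candidates. After the sweep, each pocket has size at most $m_i2^{-s_i}\le m_i/\lambda_i$, since $2^{s_i}\ge v_i\ge\lambda_i$. Hence $|Y|\le2m_i/\lambda_i$, and the work of round $i$ is

$$O(m_is_i)=O(n\ell_i/\sqrt{r_i}).\tag{5}$$

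In particular, the last round costs $O(n\log h)$. From now on we consider only the other rounds.

**Effect of the sweep.** Fewer than $v_{i+1}$ pockets remain after round $i$, so $m_{i+1}\le m_i2^{\ell_{i+1}-s_i}$. Call the round *growing* if $\ell_{i+1}\ge s_i/2$, and *shrinking* otherwise. Then

$$\ell_{i+1}\ge2\ell_i\sqrt{r_i}\quad\text{(growing)},\qquad\sqrt{r_{i+1}}\ge\sqrt{r_i}\cdot2^{\ell_i\sqrt{r_i}}\quad\text{(shrinking)}.\tag{6}$$

A growing round at least doubles $\ell_i$, and a shrinking round at least doubles $\sqrt{r_i}$. So (5) sums to $O(n\log h)$ over the rounds of each kind. This proves the work bound. By (6), there are also only $O(\log^*n)$ shrinking rounds.

**Effect of the probe.** We claim that

$$\ell_{i+1}\ge\lambda_i\ell_i\qquad\text{or}\qquad m_{i+1}\le\left(1-\frac1{2\lambda_i}\right)m_i.\tag{7}$$

Suppose the first inequality fails. Then $\ell_{i+1}\le\lambda_is_i-1$, so at most $v_{i+1}|Y|2^{-\lambda_is_i}\le|Y|/2$ points of $Y$ remain candidates. If $|Y|\ge m_i/\lambda_i$, the second inequality follows. Otherwise $Y$ contained all candidates left by the sweep, and $m_{i+1}\le m_i/2$.

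**Number of rounds.** Let $R$ be the least integer with $R\ge400$ and $R^{R/2}>\log h$. Then $R=O(\log\log h/\log\log\log h)$. Fewer than $R$ rounds in total can multiply $\ell_i$ by $\sqrt R$ or more.

Suppose the algorithm runs for more than $4R$ rounds. For $R<i\le4R$ we have $\sqrt R\le\lambda_i\le3\sqrt R$. So at least $2R$ of these rounds satisfy the second inequality of (7), which gives

$$r_{4R+1}\ge e^{\sqrt R/3}\ge R.$$

By (6), every later growing round multiplies $\ell_i$ by at least $\sqrt R$, so there are fewer than $R$ of them. The number of rounds is therefore at most $5R+O(\log^*n)$. Since it is also at most $h$, it is $O(\Phi(n,h))$. ∎

The term $\log\log h/\log\log\log h$ arises only because $h$ is unknown.

**Corollary 3.5.** *Suppose the algorithm is given an upper bound $h$ on the hull size, and let $\log h\le w\le\log n$. With test-and-set and precomputed AKS networks, the optimal span of a deterministic algorithm with $O(nw)$ work is*

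$$\Theta\big(\log n\cdot\min\{h,\ 1+\log^*n-\log^*w\}\big).$$

*Proof.* The lower bound is Theorem 2.5 and the remark after it. For the upper bound, omit the probes and take $s_i=\lceil4w\sqrt{r_i}\rceil$. Since $\ell_{i+1}\le w<s_i/2$, every round but the last satisfies $\sqrt{r_{i+1}}\ge\sqrt{r_i}\cdot2^{w\sqrt{r_i}}$. The work is $\sum_iO(nw/\sqrt{r_i})=O(nw)$. The number of rounds is at most $h$ and at most $\log^*n-\log^*w+O(1)$. ∎

### 3.3 Removing Test-and-Set and Precomputation

**Theorem 3.6.** *In the binary fork-join model, a deterministic algorithm computes the hull in $O(n\log h)$ work without being given $h$. Its span is $O(\Phi(n,h)\log n)$ when $h\le2^{\sqrt{\log n}}$, and $O(\log n\log\log n)$ for all $h$.*

*Proof.* The bounds (5) and (6) hold from any starting collection of pockets, with or without probes. By (6), $\ell_i\sqrt{r_i}$ at least doubles in every round but the last. A round with $s_i>\log n$ leaves no candidates. So Algorithm 1 always ends within $O(\log\log n)$ rounds.

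We use up to three stages, and stop as soon as no candidates remain.

**Stage 1.** Run Algorithm 1 with the sort of Lemma 3.1(b) for as long as $s_i\le\log^{3/4}n$. In these rounds $\lambda_is_i=O(\log^{3/4}n\cdot\sqrt{\log\log n})$, so every sort has $O(\log n)$ span. By the proof of Theorem 3.4, this stage takes $O(n\log h)$ work and $O(\Phi(n,h)\log n)$ span.

**Stage 2.** This stage performs only sweeps. After each one, go to Stage 3 if more than $2^{\sqrt{\log n}}$ vertices are known. If that does not happen, a sweep with parameter $s\ge2\sqrt{\log n}$ leaves at most $n2^{-s/2}$ candidates.

The first sweep uses $s=\lceil\log^{3/4}n\rceil$ and Lemma 3.1(b). This $s$ is at most the value $s_i$ that ended Stage 1, so the work is $O(n\log h)$ by (5). The span is $O(\log n)$. Afterwards at most $n^{1-1/a}$ candidates remain, where $a=2\log^{1/4}n$.

While $a>8$, sweep with $s=\lceil\log n/\log a\rceil$, sorting by Lemma 3.1(c) with $z=n^{1/(2a)}$. Such a sweep has span $O(\log n+s\log a)=O(\log n)$ and work

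$$O(n^{1-1/(2a)}\log n)=O(n/\log n).$$

It leaves at most $n^{1-1/(2\log a)}$ candidates, so we replace $a$ by $2\log a$.

After $O(\log^*n)$ sweeps we have $a\le8$. One more sweep, with $s=\lceil\log n\rceil+1$ and $z=n^{1/16}$, finishes in $O(n)$ work and $O(\log n)$ span. Every sweep finds a new vertex, so this stage has span $O(\log n\cdot\min\{h,\log^*n\})$.

**Stage 3.** This stage is reached only if $h>2^{\sqrt{\log n}}$. Resume Algorithm 1 without probes, sorting by Lemma 3.1(b). The work is $O(n\log h)$ by (5) and (6). Since the $s_i$ grow geometrically, $\sum_i\min\{s_i,\log n\}=O(\log n)$. The sorts therefore take $O(\log n\log\log n)$ span in total, as do the remaining operations of the $O(\log\log n)$ rounds.

Finally, Lemma 3.1(b) sorts the hull vertices in $O(\log h\log\log h)$ span, which is within both claimed bounds. ∎

## 4 Conclusion

Among deterministic sign-test algorithms in the binary-forking model, with precomputed sorting networks allowed, the best span compatible with $O(n\log h)$ work is $\Theta(\Phi(n,h)\log n)$. At this work, the logarithmic span that Browne et al. obtain for presorted points extends to unsorted points only when $h$ is bounded. Faster sorting cannot change this, and neither can test-and-set or compare-and-swap.

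In the binary fork-join model, our bounds are tight for $h\le2^{\sqrt{\log n}}$ and differ by a factor of $O(\log\log\log n)$ for larger $h$. Closing this gap remains open, as does finding the fewest cache misses compatible with optimal work and span. Our adversary chooses the input as the algorithm runs, so the lower bound makes no claim about randomized algorithms.
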